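# A Speed Limit for Inertial Bregman Hybrid Projection Methods with Randomly Perturbed Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid projection methods force strong convergence by projecting the initial point onto half-spaces that contain the solution. We determine the cost of this step when the normals of the cuts carry arbitrarily small independent errors, uniformly distributed in a $d$-dimensional ball. The solution is assumed to be interior to the cuts and to any constraint set used in the projection. In a reflexive Banach space with a Bregman function that is smooth of power type, a method that uses fewer than $d$ cuts per step almost surely converges no faster than polynomially. This holds for every problem, every inertial rule and every selection of cuts, and it can fail with $d$ cuts. In a Hilbert space, assume that the Bregman function is strongly convex with Lipschitz gradient, that the inertia is bounded, and that the underlying step contracts towards the solution. Then the method that uses the latest $m\le d-3$ cuts has error of exact order $1/n$. For radial problems in $\mathbb R^d$, $d\geq3$, with one cut and no inertia, the almost sure convergence exponent is $(d-2)/(d-1)$. A linear example in $\mathbb R^3$ shows that the order $1/n$ also occurs without errors.

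2020 *Mathematics Subject Classification.* 47J25; 65K15; 90C25.

*Key words and phrases.* hybrid projection methods; Bregman distances; inertial extragradient methods; equilibrium problems; rates of convergence.

## 1. Introduction

In what follows, $E$ is a real reflexive Banach space with dual $E^*$, and $C\subset E$ is closed and convex. The equilibrium problem for a bifunction $G$ asks for $p\in C$ such that
$$G(p,y)\ge0,\quad\forall y\in C.\tag{1.1}$$
Its solution set is denoted by $EP(G)$, and the fixed point set of a mapping $T$ by $F(T)$.

The basic iterations for these problems generally converge only weakly. A standard remedy goes back to Haugazeau [7]. Given a half-space $H_n$ that contains the solutions, called a *cut*, one computes
$$\begin{cases}Q_n=\{v\in E:\langle\nabla f(x_0)-\nabla f(x_n),v-x_n\rangle\le0\},\\ x_{n+1}=proj^f_{C\cap H_n\cap Q_n}(x_0).\end{cases}\tag{1.2}$$
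For $f=\frac12\|\cdot\|^2$, this step was developed by Solodov and Svaiter [11], Bauschke and Combettes [2], and Nakajo and Takahashi [9]. A Bregman version appears in [3].

Recently, Kaewcharoen [8] combined (1.2) with inertia and with a Bregman extragradient step of the kind studied by Eskandani et al. [5]. Her cut is generated by
$$\begin{cases}k_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=\operatorname{argmin}\{\lambda_nG(k_n,v)+D_f(v,k_n):v\in C\},\\ z_n=\operatorname{argmin}\{\lambda_nG(y_n,v)+D_f(v,k_n):v\in C\},\\ t_n=\nabla f^*(\beta_n\nabla f(k_n)+(1-\beta_n)\nabla f(Tz_n)),\\ H_n=\{v\in E:D_f(v,t_n)\le D_f(v,k_n)\}.\end{cases}\tag{1.3}$$
She obtained a strong convergence theorem for pseudomonotone $G$ and Bregman relatively nonexpansive $T$.

Much less is known about the speed of such methods. Under a linear error bound, Pang [10] proved that Haugazeau's method has objective error $O(1/n)$ and distance error $O(n^{-1/2})$. He also gave lower bounds for specially constructed feasibility problems. These results leave open the possibility that the method is fast on well-conditioned problems, or that inertia makes it fast.

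Example 5.2 of [8] suggests that the answer is sensitive to small errors. That problem and the algorithm are invariant under orthogonal transformations, and the initial points $x^{(3)}$ and $x^{(4)}$ both have norm $0.8$. In exact arithmetic they must therefore require the same number of iterations. The counts reported in [8, Table 2] are $7971$ and $597$.

This discrepancy leads us to ask how fast a hybrid method can be on a given problem when its cuts are slightly inexact. We perturb each unit normal by an independent error, uniform in a $d$-dimensional ball of arbitrarily small fixed radius. We allow $m$ cuts in (1.2), in addition to $Q_n$, and assume that the solution is interior to $C$ and to the cuts. The results are as follows.

1. If $m<d$ and $f$ satisfies Assumption 2.1, then convergence is almost surely at most polynomial, however the cuts are generated and selected (Theorem 3.2). The restriction $m<d$ is sharp (Example 5.1).
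2. Suppose that $E$ is a Hilbert space, $f$ is strongly convex with Lipschitz gradient, the inertia is bounded, and $k_n\mapsto t_n$ contracts towards the solution. If the latest $m\le d-3$ cuts are used, then the error is almost surely at least $c/n$ for all large $n$, and its root mean square is $O(1/n)$ (Theorem 3.3). Thus the hybrid step turns a linearly convergent iteration into one of order $1/n$, and inertia does not change this order.
3. For the radial problem of [8] in $\mathbb R^d$, $d\ge3$, with one cut and no inertia, the error has recurrent peaks of size $n^{-(d-2)/(d-1)+o(1)}$ (Example 5.2).

The proofs rest on a deterministic inequality that relates the error to the angles of the cuts (Theorem 3.1). The idea of playing a divergent sum of steps against a convergent sum of their squares goes back to the analysis of the Frank–Wolfe method by Canon and Cullum [4].

Our constants depend on the size of the errors, so the results do not predict the particular counts in [8]. In exact arithmetic we obtain the order $1/n$ only under an additional spectral condition (Corollary 4.2 and Example 5.3).

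## 2. Preliminaries

The Bregman distance of a differentiable convex function $f:E\to\mathbb R$ is
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle.$$
It satisfies the three point identity
$$D_f(x,y)+D_f(y,z)-D_f(x,z)=\langle\nabla f(z)-\nabla f(y),x-y\rangle.\tag{2.1}$$

**Assumption 2.1.** The function $f$ is continuously Fréchet differentiable, strongly coercive and uniformly convex on bounded sets. There is $s\ge2$ such that every bounded set $B$ admits $\kappa>0$ with
$$D_f(x,y)\ge\kappa\|\nabla f(x)-\nabla f(y)\|^s,\quad\forall x,y\in B.\tag{2.2}$$

If $\nabla f$ is Lipschitz, then (2.2) holds with $s=2$. The function $\frac12\|\cdot\|^2$ on $L^q$, $1<q<\infty$, satisfies the assumption with $s=\max\{2,q/(q-1)\}$; see [12].

**Lemma 2.1.** (see [8, Section 2]) *Let $f$ satisfy Assumption 2.1.*

(i) *On a nonempty closed convex set $P$, the function $D_f(\cdot,x)$ has a unique minimizer $z=proj^f_P(x)$. It is characterized by $\langle\nabla f(x)-\nabla f(z),v-z\rangle\le0$ for all $v\in P$.*

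(ii) *If $\{x_n\}$ is bounded and $D_f(p,x_n)\to0$, then $x_n\to p$.*

The next lemma records a consequence of Chow's strong law for martingales, and Lévy's form of the Borel–Cantelli lemma.

**Lemma 2.2.** [6, Chapter 2] *Let $\{\mathcal G_n\}$ be a filtration.*

(i) *If $X_n\ge0$ is $\mathcal G_{n+1}$-measurable and $\mathbb E[X_n^q\mid\mathcal G_n]\le A^q$ for some $q\in(1,2]$, then $\limsup_n\frac1n\sum_{k\le n}X_k\le A$ almost surely.*

(ii) *If $B_n\in\mathcal G_{n+1}$, then infinitely many $B_n$ occur almost surely on the event $\sum_n\mathbb P(B_n\mid\mathcal G_n)=\infty$.*

We use the following model for the normals $a_n\in E^*$ of the cuts.

**Assumption 2.2.** There are $\varepsilon\in(0,1)$, a $d$-dimensional subspace $V\subset E^*$ and a filtration $\{\mathcal F_n\}$ such that
$$a_n=\hat a_n+\varepsilon\xi_n.$$
Here $\hat a_n$ is an $\mathcal F_n$-measurable unit vector. The vector $\xi_n$ is $\mathcal F_{n+1}$-measurable, independent of $\mathcal F_n$, and uniform on the unit ball of $V$.

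For $u\in E^*\setminus\{0\}$ and a finite index set $I$, put
$$\alpha(I)=\frac{\operatorname{dist}(u,\operatorname{span}\{a_i:i\in I\})}{\|u\|}.\tag{2.3}$$
In a Hilbert space, this is the sine of the angle between $u$ and the span. Let
$$J_n=\{i\ge1:n-m<i\le n\}$$
be the set of the latest $m$ indices. The letters $c$ and $K$ denote positive nonrandom constants, independent of $n$, that may change from line to line.

**Lemma 2.3.** *Suppose that Assumption 2.2 holds and $1\le m<d$.*

(i) *If $0<\beta<d-m$, then $\mathbb E[\alpha(I)^{-\beta}\mid\mathcal F_{\min I}]\le K$ for every fixed nonempty $I$ with $|I|\le m$. The constant does not depend on $I$ or $u$.*

(ii) *Almost surely, $\alpha(J_n)\ge n^{-1/(d-m)-o(1)}$ and*
$$\min\{\alpha(I):I\subset\{1,\dots,n\},\ |I|\le m\}\ge n^{-m/(d-m)-o(1)}.$$

(iii) *If $m\le d-3$, then $\limsup_n\frac1n\sum_{k\le n}\alpha(J_k)^{-2}\le K$ almost surely.*

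*Proof.* (i) Let $Y\subset E^*$ be a subspace of dimension at most $m$. By Auerbach's lemma, there is a projection onto $Y$ of norm at most $m$. Its kernel contains a $(d-m)$-dimensional subspace $V_0$ of $V$, and $\|v\|\le(m+1)\operatorname{dist}(v,Y)$ on $V_0$. Hence every section parallel to $V_0$ of the set
$$\{\xi\in V:\operatorname{dist}(\hat a_n+\varepsilon\xi,Y)\le t\}$$
has diameter at most $2(m+1)t/\varepsilon$. For $\mathcal F_n$-measurable $Y$, Fubini's theorem gives
$$\mathbb P(\operatorname{dist}(a_n,Y)\le t\mid\mathcal F_n)\le Kt^{d-m}.\tag{2.4}$$

Normalize $\|u\|=1$, write $I=\{i_1<\dots<i_l\}$, and set
$$\delta_j=\operatorname{dist}(a_{i_j},\operatorname{span}\{u,a_{i_1},\dots,a_{i_{j-1}}\})\le2.$$
Let $w=u-v-ta_{i_j}$ with $v\in\operatorname{span}\{a_{i_1},\dots,a_{i_{j-1}}\}$. Then $|t|\delta_j\le\|w\|$, so
$$\|u-v\|\le\|w\|+2|t|\le4\|w\|/\delta_j.$$
Induction gives $\alpha(I)\ge\prod_j(\delta_j/4)$. By (2.4), $\mathbb E[\delta_j^{-\beta}\mid\mathcal F_{i_j}]\le K$. Successive conditioning proves (i).

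(ii) Let $\gamma>0$. By (i) and Markov's inequality,
$$\mathbb P(\alpha(J_n)\le n^{-(1+\gamma)/\beta})\le Kn^{-1-\gamma}.$$
A union bound shows that the minimum in (ii) is at most $n^{-(m+\gamma)/\beta}$ with probability at most $Kn^{-\gamma}$. Apply the Borel–Cantelli lemma, in the second case along $n=2^j$, which suffices because the minimum is monotone in $n$. Then let $\gamma\downarrow0$ and $\beta\uparrow d-m$.

(iii) Use (i) with $\beta=5/2$, and apply Lemma 2.2(i) along each residue class modulo $m$. □

## 3. Main Result

We study a general scheme in which nothing is assumed about the origin of the cuts. Let $f$ satisfy Assumption 2.1, and let $p\in\operatorname{int}C$ be the point to be approximated. If the cuts are not intersected with a constraint set, take $C=E$.

**Algorithm 3.1** (Hybrid projection method)**.** *Pick $x_0=x_1\in C\setminus\{p\}$. For $n\ge1$, receive a cut*
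$$H_n=\{v\in E:\langle a_n,v\rangle\le b_n\},\qquad a_n\ne0,\quad\langle a_n,p\rangle<b_n\le+\infty.$$
*Choose $I_n\subset\{1,\dots,n\}$ and compute*
$$\begin{cases}C_n=C\cap\bigcap_{i\in I_n}H_i,\\ Q_n=\{v\in E:\langle\nabla f(x_0)-\nabla f(x_n),v-x_n\rangle\le0\},\\ x_{n+1}=proj^f_{C_n\cap Q_n}(x_0).\end{cases}\tag{3.1}$$

We use the notation
$$u=\nabla f(x_0)-\nabla f(p)\ne0,\qquad u_n=\nabla f(x_0)-\nabla f(x_n),\qquad\alpha_n=\alpha(I_n),$$
$$e_n=\|x_n-p\|,\qquad\ell_n=\|x_{n+1}-x_n\|,$$
$$g_n=D_f(p,x_0)-D_f(x_n,x_0),\qquad h_n=\langle u_n,x_n-p\rangle.$$

**Lemma 3.1.** *The sequence $\{x_n\}$ is well defined and bounded. We have $h_n\ge0$, with strict inequality whenever $u_n\ne0$. Moreover,*
$$g_n=D_f(p,x_n)+h_n\le\langle u,x_n-p\rangle\le\|u\|e_n,\tag{3.2}$$
$$g_n-g_{n+1}\ge D_f(x_{n+1},x_n).\tag{3.3}$$

*Proof.* We have $Q_1=E$, and Lemma 2.1 gives $C_n\cap Q_n\subset Q_{n+1}$. Since $p\in\operatorname{int}C_n$, induction shows that the iterates exist and that $p\in\operatorname{int}Q_n$. This proves the assertions about $h_n$. By (2.1),
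$$g_n=D_f(p,x_n)+h_n=\langle u,x_n-p\rangle-D_f(x_n,p),$$
which gives (3.2). In particular $g_n\ge0$, so strong coercivity implies boundedness. Finally, (3.3) follows from (2.1) and $x_{n+1}\in Q_n$. □

Fix $\kappa$ in (2.2) for the bounded set $\{x:D_f(x,x_0)\le D_f(p,x_0)\}$. The next lemma shows that a short step can reduce $h_n$ substantially only if the normals nearly span $u$.

**Lemma 3.2.** *Suppose that $x_{n+1}\in\operatorname{int}C$, $\alpha_n>0$ and $\|u_n-u\|\le\alpha_n\|u\|/2$. Then*
$$h_{n+1}\ge(1-\omega_n)h_n,\qquad\text{where }\ \omega_n=\frac{2\|u_{n+1}-u_n\|}{\alpha_n\|u\|}.\tag{3.4}$$

*Proof.* The constraint $C$ is inactive, so the optimality conditions give
$$u_{n+1}=\mu u_n+\sum_{i\in I_n}\nu_ia_i,\qquad\mu,\nu_i\ge0.\tag{3.5}$$
They also give $\mu\langle u_n,x_{n+1}-x_n\rangle=0$, and $\langle a_i,x_{n+1}\rangle=b_i$ whenever $\nu_i>0$. Pairing (3.5) with $x_{n+1}-p$ therefore yields $h_{n+1}\ge\mu h_n$.

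Let $W=\operatorname{span}\{a_i:i\in I_n\}$. By (3.5), $(1-\mu)u_n+(u_{n+1}-u_n)\in W$. Hence
$$|1-\mu|\operatorname{dist}(u_n,W)\le\|u_{n+1}-u_n\|.$$
Since $\operatorname{dist}(u_n,W)\ge\alpha_n\|u\|/2$, we obtain $\mu\ge1-\omega_n$. □

**Theorem 3.1.** *Let $\{x_n\}$ be generated by Algorithm 3.1, with $\alpha_n>0$ for all $n$. Put $S_n=\sum_{k=1}^n\alpha_k^{-s/(s-1)}$. Then, for infinitely many $n$,*
$$\min_{k\le n}\|x_k-p\|\ge\frac{\kappa\|u\|^{s-1}}{16^s\,S_n^{s-1}}.\tag{3.6}$$

*Proof.* Put $\gamma=\kappa(\|u\|/16)^s$. By (3.2) and (3.3), $g_n\le\|u\|\min_{k\le n}e_k$. If the assertion fails, then
$$g_n\le\gamma S_n^{1-s}\quad\text{for all large }n.\tag{3.7}$$
Since $S_n\ge n$, Lemma 2.1(ii) gives $x_n\to p$. Thus $x_n\in\operatorname{int}C$ and $h_n>0$ for large $n$. Moreover,
$$\kappa\|u_n-u\|^s\le D_f(p,x_n)\le g_n\le\gamma\alpha_n^s.$$
Hence Lemma 3.2 applies for all large $n$.

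Divide the indices into the blocks $B_j=\{n:2^j\le S_n<2^{j+1}\}$. For large $j$, (2.2), (3.3) and (3.7) give
$$\sum_{n\in B_j}\|u_{n+1}-u_n\|^s\le\frac\gamma\kappa\,2^{j(1-s)},\qquad\sum_{n\in B_j}\alpha_n^{-s/(s-1)}\le2^{j+1}.$$
By Hölder's inequality,
$$\sum_{n\in B_j}\omega_n\le\frac4{\|u\|}\Big(\frac\gamma\kappa\Big)^{1/s}=\frac14.$$
Thus $h_n$ retains at least three quarters of its value across each block. Consequently, there is $h>0$ such that $h_n\ge h(3/4)^j$ for $n\in B_j$ and large $j$.

On the other hand, (3.7) and $s\ge2$ give $h_n\le g_n\le\gamma2^{-j}$ on $B_j$. Infinitely many blocks are nonempty, so these bounds contradict each other. □

**Theorem 3.2.** *Let $\{x_n\}$ be generated by Algorithm 3.1 under Assumptions 2.1 and 2.2.*

(i) *Suppose that $|I_n|\le m<d$, the sets $I_n$ being otherwise arbitrary. Then almost surely*
$$\limsup_{n\to\infty}n^\tau\min_{k\le n}\|x_k-p\|=\infty\qquad\text{for every }\tau>s-1+\frac{sm}{d-m}.$$
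*In particular, the probability of linear convergence to $p$ is zero.*

(ii) *If $I_n=J_n$ and $m\le d-3$, then there is a constant $c>0$ such that almost surely*
$$\limsup_{n\to\infty}n^{s-1}\min_{k\le n}\|x_k-p\|\ge c.$$

*Proof.* By Lemma 2.3(i), almost surely $\alpha(I)>0$ for all $I$ with $|I|\le m$. In case (i), Lemma 2.3(ii) gives
$$S_n^{s-1}\le n^{s-1+sm/(d-m)+o(1)}.$$
In case (ii), Lemma 2.3(iii) gives $S_n\le Kn$ for large $n$, because $s/(s-1)\le2$. Both assertions now follow from Theorem 3.1. □

We next determine the exact rate when the cuts come from a linearly convergent step.

**Assumption 3.1.** The space $E$ is a Hilbert space, $f$ is $\sigma$-strongly convex, and $\nabla f$ is $L$-Lipschitz. The cuts are
$$H_n=\{v:D_f(v,t_n)\le D_f(v,k_n)\},$$
and $n\in I_n$. There are constants $\theta\ge0$ and $\rho\in(0,1)$ such that
$$\|k_n-x_n\|\le\theta\|x_n-x_{n-1}\|,\qquad D_f(p,t_n)\le\rho D_f(p,k_n).\tag{3.8}$$

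These cuts are admissible in Algorithm 3.1. If $k_n\ne p$, then $H_n$ is a half-space with normal $\nabla f(k_n)-\nabla f(t_n)$ and with $p$ in its interior. If $k_n=p$, then $H_n=E$.

Part (i) of the following deterministic lemma adapts the argument of Pang [10] to inertial steps.

**Lemma 3.3.** *Under Assumption 3.1, the following statements hold.*

(i) *$g_n\le K/n$ and $\sum_{k\ge n}e_k^2\le K/n$.*

(ii) *There are constants $q\in(0,1)$ and $n_0$ such that, for $n\ge n_0$,*
$$e_n^2\le Kq^n+\frac K{n^2}\sum_{n/2\le k<n}q^{n-k}\alpha_k^{-2}.$$

(iii) *Suppose that $n\alpha_n^2\to\infty$ and $\sum_{k=n}^{2n}\alpha_k^{-2}\le An$ for all large $n$. Then $e_n\ge c/n$ for all large $n$, where $c$ depends only on $A$ and the fixed data.*

*Proof.* (i) By (3.8) and (2.1),
$$\tfrac{\sigma}2(1-\rho)\|k_n-p\|^2\le D_f(p,k_n)-D_f(p,t_n)\le L\|k_n-t_n\|\,\|k_n-p\|.$$
Since $x_{n+1}\in H_n$, we also have $\|x_{n+1}-t_n\|\le\sqrt{L/\sigma}\,\|x_{n+1}-k_n\|$. Hence $\|k_n-p\|\le K\|x_{n+1}-k_n\|$. The first inequality in (3.8) now gives
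$$e_n\le K(\ell_n+\ell_{n-1}).\tag{3.9}$$
By (3.2) and (3.3),
$$g_{n+1}^2\le\|u\|^2e_n^2\le K(g_{n-1}-g_{n+1}).\tag{3.10}$$
If $g_{n+1}\ge g_{n-1}/2$, this implies $g_{n+1}^{-1}-g_{n-1}^{-1}\ge1/(2K)$. Otherwise the same difference is at least $1/g_0$. Thus $g_n\le K/n$, and summing (3.10) completes the proof of (i).

In particular, $e_n$, $\ell_n$ and $\|u_n-u\|$ are at most $K/\sqrt n$. Hence $x_n\in\operatorname{int}C$ from a fixed index onward.

(ii) We may assume that the angles involved are positive. If Lemma 3.2 applies at a large index $n$, then $h_n-h_{n+1}\le Kg_n\ell_n/\alpha_n$. If it does not, then $\alpha_n^2\le K\|u_n-u\|^2\le Kg_n$, and so
$$h_n-h_{n+1}\le g_n\le Kg_n^2/\alpha_n^2.$$
Put $Z_n=D_f(p,x_n)=g_n-h_n$. In both cases, (3.3), (i) and Young's inequality yield
$$Z_{n+1}\le Z_n-\frac\sigma4\ell_n^2+\frac K{n^2\alpha_n^2}.$$
By (3.9), $Z_{n+1}\le K(\ell_n^2+\ell_{n-1}^2)$. Adding two consecutive estimates therefore gives
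$$(1+c)Z_{n+1}\le Z_{n-1}+\frac K{n^2}\big(\alpha_n^{-2}+\alpha_{n-1}^{-2}\big).$$
Iterating between $n/2$ and $n$ proves (ii), with $q=(1+c)^{-1/4}$.

(iii) Since $n\alpha_n^2\to\infty$, Lemma 3.2 applies for all large $n$, and $\omega_n\to0$. For large $n$ and $n\le n'\le2n$, the Cauchy–Schwarz inequality and (3.3) give
$$h_{n'}\ge h_n\exp\Big(-K\sum_{k=n}^{2n}\frac{\ell_k}{\alpha_k}\Big)\ge h_n\exp\big(-K_1\sqrt{ng_n}\big)\ge c_*h_n.\tag{3.11}$$
Here $K_1,c_*>0$ are constants, and the last step uses (i).

Choose $\gamma>0$ with $\exp(-K_1\sqrt\gamma)=3/4$, and put $Y_j=2^jh_{2^j}$. For large $j$ we have $Y_j>0$, and there are two cases.

If $2^jg_{2^j}\le\gamma$, then (3.11) gives $Y_{j+1}\ge\frac32Y_j$.

If $2^jg_{2^j}>\gamma$, use (i) to choose $k\in[2^{j-1},2^j]$ with $e_k^2\le K4^{-j}$. Then
$$h_k=g_k-Z_k\ge\gamma2^{-j}-K4^{-j}\ge\gamma2^{-j-1}.$$
Two applications of (3.11) give $Y_{j+1}\ge c_*^2\gamma$.

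Thus $Y_{j+1}\ge\min\{\frac32Y_j,c_*^2\gamma\}$, and eventually $Y_j\ge c_*^2\gamma$. Using (3.11) once more, we get $h_n\ge c_*^3\gamma/n$ for all large $n$. The assertion follows from $h_n\le\|u\|e_n$. □

**Theorem 3.3.** *Let $\{x_n\}$ be generated by Algorithm 3.1 with $I_n=J_n$, under Assumptions 2.2 and 3.1.*

(i) *If $m\le d-3$, there are constants $c,K>0$ such that*
$$\liminf_{n\to\infty}n\|x_n-p\|\ge c\quad\text{almost surely},\qquad\big(\mathbb E\|x_n-p\|^2\big)^{1/2}\le\frac Kn.$$

(ii) *If $m<d$, then almost surely $\|x_n-p\|\le n^{-1+1/(d-m)+o(1)}$.*

*Proof.* (i) By Lemma 2.3(ii) and (iii), the hypotheses of Lemma 3.3(iii) hold almost surely with a nonrandom $A$. This gives the lower bound. Lemma 2.3(i) gives $\mathbb E\alpha_k^{-2}\le K$, so the upper bound follows by taking expectations in Lemma 3.3(ii).

(ii) Insert the first estimate of Lemma 2.3(ii) into Lemma 3.3(ii). □

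## 4. Consequences

We first apply Theorem 3.3 to the algorithm of [8]. Let $E$ and $f$ be as in Assumption 3.1. Let $G:E\times E\to\mathbb R$ vanish on the diagonal, be convex and continuous in its second variable, and satisfy
$$G(x,z)-G(x,y)-G(y,z)\le c_1D_f(y,x)+c_2D_f(z,y).\tag{4.1}$$
Let $T:C\to C$ be Bregman relatively nonexpansive. Write $\hat t_n$ for the exact output of the fourth line of (1.3), and form the cut from the point $t_n$ defined by
$$\nabla f(t_n)=\nabla f(\hat t_n)-\varepsilon\|\nabla f(k_n)-\nabla f(\hat t_n)\|\,\xi_n.\tag{4.2}$$
Here $\xi_n$ is as in Assumption 2.2. The parameters of step $n$ may depend in any measurable way on the past.

**Corollary 4.1.** *Let $p\in EP(G)\cap F(T)\cap\operatorname{int}C$ and $x_0=x_1\in C\setminus\{p\}$. Suppose that $G(y,p)\le-\gamma\|y-p\|^2$ on $C$ for some $\gamma>0$, as holds when $G$ is strongly pseudomonotone. Assume that*
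$$|\theta_n|\le\theta,\qquad0\le\beta_n\le\bar\beta<1,\qquad0<\underline\lambda\le\lambda_n\le\bar\lambda<1/\max\{c_1,c_2\}.$$
*If $d\ge4$, then for every sufficiently small $\varepsilon>0$ the iterates of (1.2), (1.3) and (4.2) satisfy both estimates of Theorem 3.3(i).*

*Proof.* Combine the optimality conditions for $y_n$ and $z_n$ as in [8, Lemma 3.1], retaining the term $G(y_n,p)$. Together with (4.1), they give
$$\begin{aligned}D_f(p,z_n)\le{}&D_f(p,k_n)-(1-\lambda_nc_1)D_f(y_n,k_n)\\&-(1-\lambda_nc_2)D_f(z_n,y_n)+\lambda_nG(y_n,p).\end{aligned}$$
The right-hand side is at most
$$D_f(p,k_n)-c\big(\|y_n-k_n\|^2+\|y_n-p\|^2\big)\le\rho_0D_f(p,k_n)$$
for some $\rho_0<1$. By the convexity of $f^*$ and the property of $T$,
$$D_f(p,\hat t_n)\le\big(\bar\beta+(1-\bar\beta)\rho_0\big)D_f(p,k_n).$$
By (4.2), $\|t_n-\hat t_n\|\le K\varepsilon\|k_n-p\|$. Hence
$$D_f(p,t_n)\le D_f(p,\hat t_n)+K\varepsilon D_f(p,k_n),$$
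with $K$ independent of $\varepsilon$. Thus (3.8) holds for small $\varepsilon$.

Finally, (4.2) gives Assumption 2.2, where $\hat a_n$ is the unit vector along $\nabla f(k_n)-\nabla f(\hat t_n)$, or any fixed unit vector if $k_n=p$. Apply Theorem 3.3 with $m=1$. □

The self-adaptive stepsizes of [8] satisfy the hypothesis whenever $\lambda_1<1/\max\{c_1,c_2\}$. With the same errors, the plain iteration $k_{n+1}=t_n$ converges linearly. The loss of speed is therefore caused by the projection step (1.2).

For problems with enough rotation, the angles stay away from zero without any randomness.

**Corollary 4.2.** *Suppose that Assumption 3.1 holds with $f=\frac12\|\cdot\|^2$, $k_n=x_n$ and $I_n=\{n\}$, and that $\dim E\ge3$. Let $M$ be a bounded linear operator such that*
$$\gamma:=\inf\{\operatorname{dist}(Mw,\operatorname{span}\{u,w\}):w\perp u,\ \|w\|=1\}>0.\tag{4.3}$$
*There are $\varepsilon_0,c,K>0$ with the following property. If*
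$$\|x_n-t_n-M(x_n-p)\|\le\varepsilon_0e_n\quad\text{for all large }n,\tag{4.4}$$
*then either $x_{n+1}\in\operatorname{int}Q_n$ for all large $n$, or $c/n\le\|x_n-p\|\le K/n$ for all large $n$.*

In finite dimensions, (4.3) says that the compression of $M$ to $(x_0-p)^\perp$ has no real eigenvalue. Condition (4.4) holds with $M=I-S'(p)$ if $t_n=Sx_n$, where $Sp=p$ and $S$ is Fréchet differentiable at $p$.

*Proof.* Put $v_n=x_n-t_n$. Since $\ell_n\ge\|v_n\|/2\ge(1-\sqrt\rho)e_n/2$, there is $K_0$ with $e_n,e_{n+1}\le K_0\ell_n$. Take $\varepsilon_0=\gamma/(8K_0)$.

Suppose that $x_{n+1}\in\partial Q_n$ for a large $n$. Then $w=x_{n+1}-x_n$ is orthogonal to $u_n$, and the plane $Y=\operatorname{span}\{u_n,w\}$ contains $u_{n+1}$. Since $x_n\notin H_n$, the multiplier of $H_n$ in (3.5) is positive. Hence $v_n\in Y$.

The infimum in (4.3) depends continuously on $u$, so $\operatorname{dist}(Mw,Y)\ge\gamma\ell_n/2$. By (4.4),
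$$\|v_{n+1}-v_n-Mw\|\le\gamma\ell_n/4.$$
Thus $\operatorname{dist}(v_{n+1},Y)\ge\gamma\ell_n/4$, whereas $\|v_{n+1}\|\le2K_0\ell_n$. The sine of the angle between $v_{n+1}$ and $u_{n+1}$ is therefore at least $\gamma/(8K_0)$.

If $x_{n+2}$ were interior to $Q_{n+1}$, then (3.5) would make $u_{n+2}$ parallel to $v_{n+1}$. The same sine would then be at most $\ell_{n+1}/\|u_{n+1}\|$, which is impossible for large $n$. Hence $x_{n+2}\in\partial Q_{n+1}$, and the argument repeats.

Since $u_n\to u$, it follows that $\alpha_n\ge\gamma/(16K_0)$ eventually. Parts (ii) and (iii) of Lemma 3.3 finish the proof. □

## 5. Examples

The first example shows that the restriction on the number of cuts in Theorem 3.2(i) cannot be relaxed.

**Example 5.1.** Let $C=E=V=\mathbb R^d$, $f=\frac12\|\cdot\|^2$, $m=d$ and $I_n=J_n$. Let $\hat a_n$ run cyclically through an orthonormal basis whose sum is a positive multiple of $u$. Put $b_n=\langle a_n,p\rangle+2^{-n}$.

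For small $\varepsilon$, the vector $u$ is a combination of any $d$ consecutive normals with bounded positive coefficients. By (3.2), for $n\ge d$,
$$\tfrac12e_{n+1}^2\le\langle u,x_{n+1}-p\rangle\le K2^{-n}.$$
The convergence is thus linear for every realization of the errors.

The second example shows that the exponent in Theorem 3.3(ii) is sharp for $m=1$ and $d\ge3$.

**Example 5.2.** Let $E=V=\mathbb R^d$ with $d\ge3$, and take $f=\frac12\|\cdot\|^2$, $p=0$, $k_n=x_n$ and $I_n=\{n\}$. Let $S:C\to E$ be continuous, with $\|Sx\|\le r_0\|x\|$ and $Sx=rx+o(\|x\|)$ as $x\to0$. Put
$$t_n=Sx_n-\varepsilon\|x_n-Sx_n\|\xi_n,\qquad\text{where }\ 2c_0:=1-r_0-\varepsilon(1+r_0)>0.$$
This covers [8, Example 5.2] without inertia. There $Sx$ is a positive multiple of $x$, so for $\varepsilon=0$ we have $x_{n+1}=(x_n+Sx_n)/2$ and the convergence is linear. For every admissible $\varepsilon>0$, however, almost surely
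$$\liminf_{n\to\infty}\frac{\log\|x_n\|}{\log n}=-1,\qquad\limsup_{n\to\infty}\frac{\log\|x_n\|}{\log n}=-\frac{d-2}{d-1}.\tag{5.1}$$

*Proof.* The inequalities "$\le$" follow from Lemma 3.3(i) and Theorem 3.3(ii). For the converse inequalities we consider only large $n$, so that $C$ is inactive.

Put $v_n=x_n-t_n$ and $\eta_n=h_n/\|u_n\|\le e_n$. Let $v_n^\perp$ be the component of $v_n$ orthogonal to $u_n$, and let $\tilde\alpha_n=\|v_n^\perp\|/\|v_n\|$. The point
$$x_n-\frac{\|v_n\|^2}{2\|v_n^\perp\|^2}\,v_n^\perp\tag{5.2}$$
belongs to $\partial H_n\cap\partial Q_n$. Comparing its distance from $x_0$ with that of $x_{n+1}$, and using (3.3), gives
$$c_0e_n\le\tfrac12\|v_n\|\le\ell_n\le\frac{\|v_n\|}{2\tilde\alpha_n}\le\frac{e_n}{\tilde\alpha_n}.\tag{5.3}$$
If $Q_n$ is inactive, then $\tilde\alpha_n\le\ell_n/\|u_n\|\le K_2/\sqrt n$ for a constant $K_2$. Hence $x_{n+1}$ equals (5.2) whenever $\tilde\alpha_n>K_2/\sqrt n$.

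*Step 1: a lower bound for $\eta_n$.* The distance from $0$ to $\partial H_n$ is
$$\delta_n=\frac{e_n^2-\|t_n\|^2}{2\|v_n\|}\ge c_0e_n.$$
Write (3.5) as $u_{n+1}=\mu u_n+\nu v_n/\|v_n\|$. Then
$$h_{n+1}=\mu\|u_n\|\eta_n+\nu\delta_n,\qquad\|u_{n+1}\|\le\mu\|u_n\|+\nu,\qquad\nu\tilde\alpha_n\le\ell_n.$$
It follows that
$$\eta_{n+1}\ge(1-w_n)\eta_n+w_n\delta_n,\qquad0\le w_n\le\min\{1,Ke_n/\tilde\alpha_n^2\}.$$
Call $n$ *regular* if $\delta_n<\eta_n$. At a regular index,
$$e_n\le\eta_n/c_0,\qquad\eta_{n+1}\ge c_0\eta_n,\qquad\eta_n-\eta_{n+1}\le K\eta_n^2/\tilde\alpha_n^2.$$
At any other index, $\eta_{n+1}\ge\eta_n$. In both cases,
$$\eta_{n+1}^{-1}-\eta_n^{-1}\le K\tilde\alpha_n^{-2}.$$

Lemma 2.3(i), applied conditionally with $u_n$ in place of $u$, gives $\mathbb E\tilde\alpha_n^{-\beta}\le K$ for $0<\beta<2$. Hence $\sum_nn^{-1-\gamma}\tilde\alpha_n^{-\beta}$ converges almost surely for every $\gamma>0$. Therefore
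$$\sum_{k\le n}\tilde\alpha_k^{-2}\le\Big(\sum_{k\le n}\tilde\alpha_k^{-\beta}\Big)^{2/\beta}\le n^{2/\beta+o(1)}.$$
Letting $\beta\uparrow2$ gives $e_n\ge\eta_n\ge n^{-1-o(1)}$. This proves the first equality in (5.1).

*Step 2: regular indices are frequent.* The sequence $\|u_n\|$ is nondecreasing. If $n$ is not regular, we therefore have $h_{n+1}\ge h_n$. Then (3.2), (3.3) and (5.3) give
$$e_{n+1}^2\le e_n^2-\ell_n^2\le(1-c_0^2)e_n^2.$$
By Step 1, a run of such indices that starts at $n$ has length $O(\log n)$. Almost surely, $[n,2n]$ thus contains at least $cn/\log n$ regular indices for all large $n$.

*Step 3: alignment has positive probability.* Call $k$ *aligned* if the angle between $x_k$ and $u_k$ is less than $\varepsilon/4$. We claim that there is $N$ such that, at every regular $n\ge N$, the conditional probability of an aligned index in $[n,n+N]$ is at least $1/N$.

Suppose not. Then there are regular states, at times $n_j\ge j$, from which the probability of alignment within $j$ steps is less than $1/j$. Put $\hat u=u/\|u\|$. Along a subsequence,
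$$x_{n_j}/\eta_{n_j}\to\hat u+\tau w,$$
where $w\perp\hat u$ is a unit vector. Here $\tau\ne0$, because these states are not aligned.

Divide the subsequent iterates by $\eta_{n_j}$ and let $j\to\infty$. With zero error, the step (5.2) tends to the map
$$\hat u+\tau w\mapsto\hat u+B_b(\tau)w,\qquad B_b(\tau)=b\tau-\frac{1-b}\tau,\qquad b=\frac{1+r}2\in(0,1).$$
This is a variant of Boole's transformation [1]. In the coordinate $\arctan\tau$, its derivative is
$$\frac{b\tau^2+1-b}{b^2\tau^2+(1-b)^2}\ge\frac1{\max\{b,1-b\}}>1.$$
An interval whose images never contain $0$ would therefore grow without bound in a bounded coordinate. Hence the points that eventually reach $0$ are dense.

An error parallel to the current point replaces $b$ by any prescribed $b'$ near $b$, and the values $B_{b'}(\tau)$ fill an open interval. One such error, followed by finitely many zero errors, thus leads to $\hat u$. Stop at the first arrival, so that all denominators in (5.2) are nonzero along the path. By continuity, a fixed open set of error sequences produces alignment for all large $j$. This set has positive probability, which is a contradiction.

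*Step 4: the peaks.* At a large aligned index $k$, the vector $\hat a_k$ lies within $\varepsilon/2$ of $u_k/\|u_k\|$. Thus $a_k$ is uniform on a ball of radius $\varepsilon$ that contains the ball of radius $\varepsilon/2$ about $u_k/\|u_k\|$. For small $\chi>0$, it follows that
$$\mathbb P(\chi\le\tilde\alpha_k\le2\chi\mid\mathcal F_k)\ge c\chi^{d-1}.$$

Fix $0<\gamma<1/(d-1)$ and put $\chi_n=n^{-1/(d-1)+\gamma}$. Let $A_n$ be the event that $\chi_n\le\tilde\alpha_k\le2\chi_n$ for some $k\in[n,n+N]$. By Step 3, $\mathbb P(A_n\mid\mathcal F_n)\ge c\chi_n^{d-1}$ at large regular indices. By Step 2, the sum of these probabilities diverges. Lemma 2.2(ii), applied along the residue classes modulo $N+1$, shows that infinitely many $A_n$ occur.

Since $d\ge3$, we have $\chi_n\sqrt n\to\infty$. Formula (5.2) therefore applies at the corresponding indices $k$, and
$$e_k+e_{k+1}\ge\ell_k=\frac{\|v_k\|}{2\tilde\alpha_k}\ge k^{-1+1/(d-1)-\gamma-o(1)}.$$
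Letting $\gamma\downarrow0$ proves the second equality in (5.1). □

For $d=3$, the exponent in (5.1) is that of Pang's general bound $O(n^{-1/2})$. The last example involves no errors.

**Example 5.3.** Identify $C=E=\mathbb R^3$ with $\mathbb R\times\mathbb C$. Take $f=\frac12\|\cdot\|^2$, $p=0$, $k_n=x_n$, $I_n=\{n\}$ and $t_n=Sx_n$, where
$$S(t,z)=(0,-iz/2).$$
This is the Nakajo–Takahashi method for a linear contraction. If $x_0=(1,0)$, then $\|x_n\|=2^{1-n}$ for $n\geq1$. If $x_0=(t_0,z_0)$ is sufficiently close to $(1,0)$ and $z_0\ne0$, then
$$c/n\le\|x_n\|\le K/n\quad\text{for all large }n.$$

*Proof.* Here $M(t,z)=(t,\omega z)$ with $\omega=1+i/2$. The infimum in (4.3) equals $1/2$ at $u=(1,0)$, and the left-hand side of (4.4) vanishes. The proof of Corollary 4.2 therefore provides an index $n_1\ge4$, uniform for $x_0$ near $(1,0)$, with the following property: if $Q_n$ is active at one step $n\ge n_1$, it is active at all later steps. It suffices to show that such a step exists.

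While $Q_n$ is inactive, we have
$$x_{n+1}=x_0-\nu_nMx_n,\qquad\nu_n=\|u_{n+1}\|/\|Mx_n\|.$$
Writing the complex coordinate of $x_n$ as $\zeta_nz_0$, we obtain
$$\zeta_1=1,\qquad\zeta_{n+1}=1-\nu_n\omega\zeta_n.$$
For $x_0=(1,0)$, every $Q_n$ is inactive and $\nu_n=2^{n-1}-\frac12$. With these coefficients the recursion gives
$$\zeta_2=\tfrac12-\tfrac i4,\qquad\zeta_3=\tfrac1{16},\qquad\zeta_4=\tfrac{25}{32}-\tfrac{7i}{64}.$$

By Lemma 3.3(i), we may enlarge $n_1$ so that $\nu_n\ge4$ for $n\ge n_1$. By continuity, if $x_0$ is close enough to $(1,0)$, then $Q_n$ is inactive for $n\le n_1$, $|\zeta_4|\ge\frac12$, and $\nu_n\ge4$ for $4\le n\le n_1$.

If $Q_n$ were never active, induction would give $|\zeta_n|\ge\frac12$ for all $n\ge4$. Since $z_0\ne0$, this contradicts $x_n\to0$. Corollary 4.2 now gives the assertion. □
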